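# Every vqSGD Point Set Is Private: Optimal Differential Privacy from Convex Hulls

Claude

*Autonomous unpublished manuscript*

## Abstract

A vqSGD quantizer writes a gradient as a convex combination of a fixed set of $m$ points in $\mathbb R^d$ and sends one point, drawn according to the coefficients. We ask how much pure differential privacy can be obtained from a *given* point set just by choosing the coefficients well. We show that every symmetric point set whose convex hull contains the ball of radius 2 admits coefficients whose logarithms are $O(\sqrt{d\log(m/d)})$-Lipschitz on the unit ball. This is tight from $m=2d$ up to exponential $m$. Without symmetry we obtain $O(\sqrt{d\log m})$, which is tight from $m=d^{1.01}$ onwards. Consequently, any such point set that has optimal variance for its size is also optimally private: no unbiased quantizer with the same variance improves on it by more than a constant factor, even with unlimited communication. We also determine the privacy of each individual point set up to logarithmic factors, and the tradeoff between communication, variance and privacy up to constants.

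## 1 Introduction

In distributed stochastic gradient descent, each worker averages the gradients of its records and reports the result to a server. The report should be short and unbiased, and it should reveal little about any one record. Gandikota, Kane, Maity and Mazumdar [1] proposed a geometric scheme for this task, called vqSGD. Fix a finite set $C\subset\mathbb R^d$ whose convex hull contains the unit ball, write the gradient as $v=\sum_{c\in C}a_c(v)\,c$, and send $c$ with probability $a_c(v)$. The cost is $\log_2|C|$ bits, and the variance is at most $R^2$, where $R$ is the largest norm in $C$.

It is observed in [1] that this sampling can be private by itself. The authors verify it for two simplices and for the cross-polytope scaled by 2, using closed formulas for the coefficients. They give no such guarantee for their Gaussian point sets, which have optimal variance. They also remark that their analysis compares arbitrary pairs of gradients, although differential privacy concerns only neighboring data sets.

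When $|C|>d+1$ the coefficients are not unique, and a careless choice has no privacy at all. This suggests a question: *how private can a given point set be made, by the choice of coefficients alone?*

If a worker holds $n$ records with gradients in the unit ball, changing one record moves $v$ by at most $2/n$. So the quantity to control is the Lipschitz constant of the functions $\ln a_c$. Let $L(C)$ be its least possible value. Then $C$ provides $\epsilon$-differential privacy with $\epsilon=2L(C)/n$, for all $n$ at once. Some slack is needed, since coefficients are forced to vanish on the boundary of the hull. As in the cross-polytope result of [1], we assume that the hull contains the ball of radius 2.

**Our Contribution:** Our main result (Theorem 5) is that every symmetric set of $m$ points satisfies
$$L(C)\le 68\sqrt{d\ln(30m/d)} .$$
Nothing else is assumed about the lengths or the arrangement of the points. Any point set can be made symmetric at the cost of one bit.

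In the other direction, an unbiased quantizer with variance $R^2$ has Lipschitz constant at least $d/R$, whatever its output alphabet (Theorem 3). For $2d\le m\le e^d$, the least radius of a valid $m$-point set has order $\sqrt{d/\ln(m/d)}$. The two bounds therefore meet on every symmetric set of near-minimal radius. A point set that was designed only for variance is already optimal for privacy.

For an individual point set, symmetric or not, $L(C)$ is within a factor $O(\sqrt{\ln m})$ of a Gaussian average of the gauge of its hull (Theorem 4). This gives $L(C)=O(\sqrt{d\ln m})$ for all point sets, and it settles the Gaussian sets of [1]. Table 1 lists the consequences.

| Point set of [1], scaled by 2 | Bits | Variance | Privacy from sampling in [1] | Here, with $n$ records |
|---|---|---|---|---|
| Gaussian, $\log d\le s\le d/25$ | $O(s)$ | $O(d/s)$ | none | $\Theta(\sqrt{ds}/n)$ |
| Reed–Muller | $\log_2 2d$ | $O(d)$ | none | $\Theta(\sqrt d/n)$ |
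| Cross-polytope | $\log_2 2d$ | $O(d)$ | $O(\log d)$ | $\Theta(\sqrt d/n)$ |
| Scaled net | $O(d)$ | $O(1)$ | none | $\Theta(d/n)$ |

*Table 1: The last column is $2L(C)/n$, by Theorems 3, 4 and 5.*

The main difficulty is to replace $\ln m$ by $\ln(m/d)$, which for $m=O(d)$ removes the logarithm altogether. We first construct coefficients that grow only *polynomially* with the distance between inputs. We then smooth them with Gaussian noise that is wider in the few directions where the point set is weak. A theorem of Ball and Prodromou shows that these directions are few enough for the noise to fit inside the hull.

Finally, we determine the joint tradeoff (Theorem 12). For $\sqrt d\le n\le d/\epsilon$, the best variance of an $\epsilon$-private quantizer has order $d^2/(n\epsilon)^2$. It is attained with $\log_2d+O(1+(n\epsilon)^2/d)$ bits, a fixed-length code and no shared randomness.

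**Organization:** Sec. 2 discusses related work and Sec. 3 fixes the definitions. The general scheme is in Sec. 4. Sec. 5 proves the lower bound and then instantiates the scheme. Sec. 6 derives the tradeoffs.

## 2 Related Work

**Private quantization:** Most work on few-bit private mean estimation uses local privacy, where every two inputs must be indistinguishable. Optimal error in that model is achieved with few bits by Chen, Kairouz and Özgür [2] and by Feldman and Talwar [3]. Javanmard, Woodruff and Mirrokni [4] give a recent scheme, and show that the cross-polytope followed by randomized response has variance $\Theta(d^3/\epsilon^2)$. Local privacy does not exploit the closeness of neighboring gradients.

The Lipschitz condition used here is known as metric privacy [5]. Without a communication constraint it is met by the $K$-norm mechanism of Hardt and Talwar [6]. Guo et al. [7] design compressors for it that act coordinate by coordinate. Liu et al. [8] compress general mechanisms using shared randomness and variable-length codes. All of these works design their own output alphabet. We know of no earlier sharp bound for a prescribed one.

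**Polytopes with few vertices:** The least radius of an $m$-vertex polytope containing the ball is classical [9, 10, 11], and Kochol [12] attained it by a block construction, which we borrow in Sec. 5.3. Theorems 3 and 5 together recover the classical lower bound. Lemma 7 below is the consequence of the Ball–Prodromou theorem [13] used by Ivanov and Naszódi [14].

**Techniques:** Mixing with a fixed distribution turns approximate privacy on a finite range into pure privacy; see [15]. Theorem 4 adapts this idea so as to keep exact unbiasedness. Lemma 1 is a form of the standard level-1 inequality, and the logarithmic barrier of Lemma 6 is standard in optimization.

## 3 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, $B$ the closed unit ball of $\mathbb R^d$, and $g$ a standard Gaussian vector. All implied constants are absolute.

A finite set $C$ is *admissible* if $2B\subseteq\operatorname{conv}(C)$, and *symmetric* if $C=-C$. We write $m=|C|$ and $R(C)=\max_{c\in C}\|c\|$. A symmetric admissible set has $m\ge2d$. The gauge of $C$ is
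$$\|w\|_C=\min\Big\{\sum_c\beta_c:\ \beta_c\ge0,\ \sum_c\beta_c\,c=w\Big\}.$$
It is subadditive, and admissibility means that $\|w\|_C\le\|w\|/2$ for all $w$. Put
$$\ell(C)=(\mathbf E\|g\|_C^2)^{1/2}\le\sqrt d/2 .$$

A *quantizer* is a Markov kernel $Q$ from $B$ to $\mathbb R^d$ with $\mathbf E\,Q(v)=v$ for all $v\in B$. A data set consists of $n$ vectors in $B$, and the quantizer is applied to their mean. Two data sets are *neighboring* if they differ in one vector.

**Definition 1.** $Q$ is *$\epsilon$-DP for $n$ records* if $\Pr[Q(v)\in A]\le e^\epsilon\Pr[Q(w)\in A]$ for all events $A$, whenever $v,w$ are the means of neighboring data sets.

**Definition 2.** $Q$ is *$L$-private* if $\Pr[Q(v)\in A]\le e^{L\|v-w\|}\Pr[Q(w)\in A]$ for all events $A$ and all $v,w\in B$. We let $L(C)$ be the infimum of $L$ over quantizers with values in $C$.

An $L$-private quantizer is $(2L/n)$-DP for $n$ records. Both notions are preserved by post-processing.

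We will use the following estimate three times.

**Lemma 1.** *Let $W$ be a random vector with $\mathbf Ee^{\langle y,W\rangle}\le e^{\|y\|^2/2}$ for all $y$. Let $F\ge0$ be a random variable with $0<\mathbf EF<\infty$ and $(\mathbf EF^2)^{1/2}\le\rho\,\mathbf EF$. Then $\|\mathbf E[WF]\|\le2\sqrt{\ln\rho}\;\mathbf EF$.*

**Proof:** Let $x=\mathbf E[WF]/\mathbf EF$. By the Jensen and Cauchy–Schwarz inequalities,
$$e^{\langle y,x\rangle}\le \mathbf E[Fe^{\langle y,W\rangle}]/\mathbf EF\le\rho\, e^{\|y\|^2}.$$
Take $y=x/2$. $\square$

## 4 Quantization Scheme

Fix an admissible set $C$. The scheme has three ingredients.

- A probability vector $f$ on $C$ with $\sum_cf_c\,c=0$.
- A *decomposition*, that is, a measurable map $b:\mathbb R^d\to(0,\infty)^C$ with
$$\sum_cb_c(w)\,c=w,\qquad \sum_cb_c(w)\le\tfrac18+\|w\|_C .\tag{1}$$
- A centered nondegenerate Gaussian vector $Z=\Sigma^{1/2}g$ with $\mathbf E\|Z\|_C\le1/8$.

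For $v\in B$ let $\bar b_c(v)=\mathbf E\,b_c(v+Z)$ and $M(v)=\sum_c\bar b_c(v)$. Then $M(v)\le\frac18+\frac12+\frac18=\frac34$. The quantizer outputs $c$ with probability
$$a_c(v)=\bar b_c(v)+(1-M(v))f_c .\tag{2}$$

By (1), $b$ grows at most linearly. Hence $\bar b_c$ is smooth, and differentiating the Gaussian density gives
$$\nabla\bar b_c(v)=\Sigma^{-1/2}\,\mathbf E\big[g\,b_c(v+\Sigma^{1/2}g)\big].\tag{3}$$

**Lemma 2.** *The rule (2) is unbiased. If $\|\nabla\bar b_c\|\le L\bar b_c$ on $B$ for every $c$, then it is $3L$-private.*

**Proof:** We have $\sum_ca_c(v)c=\mathbf E(v+Z)=v$. Also $\|\nabla M\|\le LM\le3L(1-M)$, so $\|\nabla a_c\|\le3La_c$. Integrate $\nabla\ln a_c$ along segments in $B$. $\square$

*Remark 1.* Sampling from (2) does not require computing $\bar b$. Let $\kappa(z)=1-\mathbf E\|Z\|_C+\|z\|_C$. Draw $Z'$ with density $\kappa$ relative to the law of $Z$; this distribution does not depend on $v$. Output each $c$ with probability $b_c(v+Z')/\kappa(Z')$, and with the remaining probability output a sample from $f$. Thus a message needs one evaluation of $b$.

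## 5 Privacy of Point Sets and Lower Bound

We begin with a lower bound that holds for any output alphabet. Part (a) is an inequality of Cramér–Rao type. Part (b) shows that little is gained by requiring privacy for just one value of $n$.

**Theorem 3.** *Let $Q$ be a quantizer.*

*(a) If $Q$ is $L$-private, then $\mathbf E\|Q(0)\|\ge d/L$. In particular, $L(C)\ge d/R(C)$.*

*(b) If $d\ge2$, $n\ge\sqrt d$ and $Q$ is $\epsilon$-DP for $n$ records, then $\sup_v\mathbf E\|Q(v)\|\ge(d-1)/(4n\epsilon)$.*

**Proof:** Unbiased rounding of the output to a fine grid preserves the hypotheses and changes norms arbitrarily little. So we may assume that the output is discrete. Write $\varphi_y(v)=\Pr[Q(v)=y]$.

(a) Let $u$ be uniform on the unit sphere and let $0<t<1$. By the divergence theorem, $\mathbf E[u\,\varphi_y(tu)]$ is $t/d$ times the average of $\nabla\varphi_y$ over $tB$. Its norm is therefore at most $(t/d)Le^{Lt}\varphi_y(0)$. Unbiasedness gives
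$$t=\sum_y\big\langle y,\mathbf E[u\,\varphi_y(tu)]\big\rangle\le\frac tdLe^{Lt}\,\mathbf E\|Q(0)\| .$$
Divide by $t$ and let $t\to0$.

(b) Any $v,w\in\frac12B$ with $\|v-w\|\le1/n$ are means of neighboring data sets. Indeed, take $n-1$ copies of $nv/(n-1)$, together with either $0$ or $n(w-v)$.

Put $L=n\epsilon$, and fix $y$ such that $\varphi=\varphi_y$ is not identically zero on $\frac12B$. Chaining along segments gives $|\ln\varphi(v)-\ln\varphi(w)|\le L\|v-w\|+\epsilon$ on $\frac12B$. So $\ln\varphi=h+\xi$, where
$$h(v)=\inf_{w\in B/2}\{\ln\varphi(w)+L\|v-w\|\}$$
is $L$-Lipschitz and $0\le\xi\le\epsilon$.

Let $V=u/2$, and evaluate these functions at $V$. Concentration on the sphere [16] and Hoeffding's lemma give, for all real $\lambda$,
$$\mathbf Ee^{\lambda(h-\mathbf Eh)}\le e^{\lambda^2L^2/(8(d-1))},\qquad \mathbf Ee^{\lambda(\xi-\mathbf E\xi)}\le e^{\lambda^2\epsilon^2/8}.$$
Using $\mathbf E\varphi\ge e^{\mathbf E\ln\varphi}$, and Cauchy–Schwarz with $\lambda=4$,
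$$\frac{\mathbf E\varphi^2}{(\mathbf E\varphi)^2}\le\exp\Big(\frac{L^2}{d-1}+\epsilon^2\Big)\le\exp\Big(\frac{2L^2}{d-1}\Big).$$
Lemma 1 applies to $W=\sqrt d\,u$, and shows that $\|\mathbf E[V\mid Q(V)=y]\|\le L/(d-1)$. Therefore
$$\tfrac14=\mathbf E\langle Q(V),V\rangle\le\frac L{d-1}\,\mathbf E\|Q(V)\|.\qquad\square$$

Part (a) is exact: additive noise with density proportional to $e^{-L\|z\|}$ has mean norm $d/L$.

### 5.1 Arbitrary point sets

Our first instance of the scheme uses isotropic noise.

**Theorem 4.** *Every admissible set of $m=d+k$ points satisfies*
$$L(C)\le48\,\ell(C)\sqrt{\ln(11k)}\le24\sqrt{d\ln(11k)} .$$
*Conversely, $L(C)=\Omega(\ell(C)/\sqrt{\ln m})$. If $C$ is symmetric, then $L(C)\ge\ell(C)$.*

**Proof:** The probability vectors on $C$ with mean zero form a polytope $\mathcal F$ of dimension at most $k-1$. Let $f$ be its centroid, and let $u_c=\max_{p\in\mathcal F}p_c$. We have $u_c>0$ because $0$ is interior to the hull. By the Minkowski–Radon theorem, a nonnegative affine function on an $r$-dimensional convex body is at most $r+1$ times its value at the centroid. Hence $f_c\ge u_c/k$.

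Let $\beta(w)$ be the minimizer of least Euclidean norm in the definition of $\|w\|_C$. The nonnegative weights $\beta(w)+\beta(-w)$ represent $0$, so
$$\beta_c(w)\le u_c\,(\|w\|_C+\|-w\|_C).$$
Take $b(w)=\beta(w)+f/8$ and $Z=g/(8\ell(C))$. These satisfy the requirements of Sec. 4.

Fix $v\in B$ and let $F=b_c(v+Z)$. Each of $\|\pm(v+Z)\|_C$ has root mean square at most $5/8$. So $(\mathbf EF^2)^{1/2}\le11u_c/8$, while $\mathbf EF\ge u_c/(8k)$. Lemma 1 and (3) give
$$\|\nabla\bar b_c\|\le16\,\ell(C)\sqrt{\ln(11k)}\;\bar b_c ,$$
and Lemma 2 proves the upper bound.

For the converse, let $a$ be the coefficients of an $L$-private quantizer, omitting those that vanish identically. By Rademacher's theorem they are all differentiable at some interior point $v$ of $B$. Put $h_c=\nabla\ln a_c(v)$, so that $\|h_c\|\le L$. Differentiating $\sum_ca_cc=v$ and $\sum_ca_c=1$ in the direction $g$ gives
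$$g=\sum_ca_c\langle h_c,g\rangle\,c,\qquad\sum_ca_c\langle h_c,g\rangle=0 .$$
If $C$ is symmetric, then $\|g\|_C\le\sum_ca_c|\langle h_c,g\rangle|$, and so $\ell(C)\le L$.

In general, let $T=\max_c|\langle h_c,g\rangle|$. The vector $g+Tv=\sum_ca_c(\langle h_c,g\rangle+T)c$ has gauge at most $T$. Hence $\|g\|_C\le3T/2$. Finally, $\mathbf ET^2=O(L^2\ln m)$. $\square$

*Remark 2.* The centroid also gives privacy for arbitrary pairs of inputs, which is the notion verified in [1]. Let $p(v)$ be any probability vector on $C$ with mean $2v$, and use $(p(v)+f)/2$. Since $(p(v)+p(-v))/2\in\mathcal F$, we have $p_c(v)\le2kf_c$. So every admissible set of $d+k$ points provides $\ln(2k+1)$-DP even for one record.

### 5.2 Symmetric point sets

For $m=O(d)$, Theorem 4 exceeds the lower bound by a factor $\sqrt{\ln d}$. We now remove this factor.

**Theorem 5.** *Every symmetric admissible set of $m$ points satisfies $L(C)\le68\sqrt{d\ln(30m/d)}$.*

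The proof uses three lemmas. Fix such a set, and put
$$S=\sum_{c\in C}cc^T,\qquad K=\{\theta:\langle c,\theta\rangle\le1\text{ for all }c\in C\}.$$
Admissibility gives $K\subseteq\frac12B$. For a positive definite matrix $A$, write $\|x\|_A=(x^TAx)^{1/2}$.

The first lemma constructs the decomposition.

**Lemma 6.** *There is a decomposition $b$ such that, for all $w,w'\in\mathbb R^d$ and $c\in C$,*
$$b_c(w)\le b_c(w')\,\big(1+16m\|w-w'\|_{S^{-1}}\big)^2 .$$

**Proof:** Let $\alpha=1/(8m)$. The function
$$\theta\mapsto\langle w,\theta\rangle+\alpha\sum_c\ln(1-\langle c,\theta\rangle)$$
is strictly concave on the interior of $K$, and tends to $-\infty$ at the boundary. Let $\theta$ be its maximizer. Set $s_c=1-\langle c,\theta\rangle$ and $b_c(w)=\alpha/s_c$.

Stationarity says that $\sum_cb_c(w)c=w$. Since $\sum_cb_c(w)s_c=\alpha m$, we also get
$$\sum_cb_c(w)=\tfrac18+\langle w,\theta\rangle\le\tfrac18+\|w\|_C ,$$
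where the inequality uses $\theta\in K$. This proves (1).

Let $\theta',s'_c$ be the corresponding quantities for $w'$, and put
$$D=\sum_c\frac{(s_c-s_c')^2}{s_cs_c'} .$$
Then
$$\langle w-w',\theta-\theta'\rangle=\sum_c\big(b_c(w)-b_c(w')\big)(s_c'-s_c)=\alpha D .$$
By symmetry, $s_c+s_{-c}=2$, so every $s_c$ and $s_c'$ is less than 2. Hence $D\ge\frac14\|\theta-\theta'\|_S^2$. By Cauchy–Schwarz, $\alpha D\le\|w-w'\|_{S^{-1}}\cdot2\sqrt D$. That is,
$$\sqrt D\le16m\|w-w'\|_{S^{-1}} .$$
For $x=\sqrt{b_c(w)/b_c(w')}$, the term of $D$ indexed by $c$ equals $(x-1/x)^2$. So $x\le1+\sqrt D$, which is the claimed inequality. In particular, $b$ is continuous. $\square$

These weights are not yet private enough. If $C$ consists of $\pm4e_1$ and $\pm4\sqrt d\,e_j$ for $j\ge2$, then $\ln b_{4e_1}$ has slope $m$ at the origin. The next lemma limits the number of such weak directions.

**Lemma 7.** *The eigenvalues $\mu_1\ge\dots\ge\mu_d$ of $S^{-1}$ satisfy $\mu_j\le1/(4j)$.*

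**Proof:** We use the following theorem of Ball and Prodromou [13, Theorem 1.4]. If $\sum_iv_iv_i^T=I$ and $T$ is positive semidefinite, then there is a vector $p$ with $|\langle p,v_i\rangle|\le1$ for all $i$ and $p^TTp\ge\operatorname{tr}T$.

Apply it to the vectors $S^{-1/2}c$ and to $T=S^{-1}$. The point $\theta=S^{-1/2}p$ lies in $K$. Therefore $j\mu_j\le\operatorname{tr}S^{-1}\le\|\theta\|^2\le\frac14$. $\square$

The last lemma shows that, after Gaussian smoothing, a polynomial growth rate enters only through its logarithm.

**Lemma 8.** *In any dimension, let $F$ be a positive function with $F(x)\le F(y)(1+t\|x-y\|)^2$ for all $x,y$. Then*
$$\|\mathbf E[gF(g)]\|\le\sqrt{8\ln(2+3t)}\;\mathbf EF(g).$$

**Proof:** Let $\nu$ be a median of $F(g)$, so that $\mathbf EF\ge\nu/2$. Let $\Delta$ be the distance from $g$ to the set $\{F\le\nu\}$. This set has Gaussian measure at least $1/2$. The Gaussian isoperimetric inequality [16] gives $\Pr[\Delta>r]\le\Pr[g_1>r]$ for $r>0$, and hence $\mathbf E\Delta^4\le3/2$.

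By hypothesis, $F(g)\le\nu(1+t\Delta)^2$. Minkowski's inequality now yields
$$(\mathbf EF^2)^{1/2}\le\nu(1+2t)^2\le(2+3t)^2\,\mathbf EF .$$
Apply Lemma 1. $\square$

**Proof of Theorem 5:** Use the decomposition of Lemma 6, and let $f$ be uniform on $C$. Work in an orthonormal eigenbasis of $S^{-1}$, ordered as in Lemma 7. Split the coordinates into the blocks
$$J_r=\{j:\ d\,4^{-r-1}<j\le d\,4^{-r}\},\qquad r=0,1,2,\dots$$
Let $Z$ have independent coordinates, with variance $\sigma_r^2=2^r/(32d)$ on $J_r$. Then
$$\mathbf E\|Z\|^2\le\sum_{r\ge0}d\,4^{-r}\sigma_r^2=\tfrac1{16}.$$
So $\mathbf E\|Z\|_C\le\frac12\mathbf E\|Z\|\le\frac18$, as required.

Fix $v$, $c$ and a nonempty block $J_r$, and condition on the coordinates of $g$ outside $J_r$. Lemma 7 gives $\mu_j\le4^r/d$ on $J_r$. By Lemma 6, the function $g_{J_r}\mapsto b_c(v+Z)$ satisfies the hypothesis of Lemma 8 with
$$t_r=16m\,\sigma_r\,\frac{2^r}{\sqrt d}\le3\cdot2^{3r/2}\,\frac md .$$
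Since $m\ge2d$, we have $2+3t_r\le10\cdot2^{3r/2}m/d$. Apply Lemma 8, average over the other coordinates, and use (3). This gives
$$\|\nabla_{J_r}\ln\bar b_c(v)\|^2\le\frac8{\sigma_r^2}\ln\frac{10\cdot2^{3r/2}m}d .$$
Sum over the blocks, using $\sum_r2^{-r}=\sum_rr2^{-r}=2$:
$$\|\nabla\ln\bar b_c(v)\|^2\le256\,d\sum_{r\ge0}2^{-r}\Big(\ln\frac{10m}d+\frac{3r}2\ln2\Big)\le512\,d\ln\frac{30m}d .$$
Lemma 2 completes the proof, because $3\sqrt{512}<68$. $\square$

### 5.3 Explicit constructions

For very large point sets there is a simpler bound.

**Proposition 9.** *There is a $(d+1)$-private quantizer with values on the sphere of radius 2. Hence $L(C)\le d+1$ for every admissible $C$.*

**Proof:** Output a sample from the harmonic measure of $2B$ seen from $v$. Its mean is $v$, since linear functions are harmonic. Its density at $y$ is a constant multiple of $(4-\|v\|^2)/\|v-y\|^d$. On $B$, the logarithmic gradient of this expression has norm at most $\frac23+d$. For the second claim, post-process with any unbiased rounding from the sphere to $C$. $\square$

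Applying this to one block of coordinates gives an explicit scheme that needs no convex optimization.

**Proposition 10.** *Let $1\le s\le d$ be an integer and let $N=\lceil d/s\rceil$. There is an explicit $(s+2)\sqrt N$-private quantizer with values in a symmetric set of at most $32^sN$ points, each of norm at most $6\sqrt N$.*

**Proof:** Split $v$ into $N$ blocks $v_i$ of at most $s$ coordinates. Put
$$r_i=\sqrt{\|v_i\|^2+1/N},\qquad p_i=r_i/(2\sqrt N).$$
By Cauchy–Schwarz, $\sum_ip_i\le1/\sqrt2$.

With probability $p_i$, select block $i$ and apply Proposition 9 to $v_i/r_i$ within that block. Round each coordinate of the result without bias to an adjacent multiple of $1/\sqrt s$. Multiply by $2\sqrt N$, and put zeros in the other blocks. With the remaining probability, output $0$. The mean of the output is $v$.

The rounded vector has norm at most 3. It is therefore $1/\sqrt s$ times an integer vector of $\ell_1$ norm at most $3s$. There are at most $2^s\binom{4s}s\le32^s$ such vectors. This proves the bounds on size and norm.

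Both $\ln p_i$ and $v_i/r_i$ are $\sqrt N$-Lipschitz in $v$. So the joint law of the block and its sample has logarithmic Lipschitz constant at most $\sqrt N+(s+1)\sqrt N$. The remaining probability is $\frac12$-Lipschitz and at least $\frac14$, so its logarithm is 2-Lipschitz. $\square$

## 6 Communication, Variance and Privacy

For $m\ge2d$, define
$$r(d,m)=\max\Big\{1,\sqrt{d/\ln(m/d)}\Big\}.$$
There is a symmetric admissible set with at most $m$ points and radius $O(r(d,m))$. For $m<32d$, take $\{\pm2\sqrt d\,e_j\}$. Otherwise, take twice the set of Proposition 10 with $s=\min\{d,\lfloor\log_{32}(m/d)\rfloor\}$.

We can now answer the question of the introduction.

**Theorem 11.** *For $m\ge2d$, the supremum of $L(C)$ over symmetric admissible sets of at most $m$ points is*
$$\Theta\big(d/r(d,m)\big)=\Theta\Big(\min\big\{d,\sqrt{d\ln(m/d)}\big\}\Big).$$
*Every such set with $R(C)\le A\,r(d,m)$ satisfies*
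$$\frac d{R(C)}\le L(C)\le O(A)\,\frac d{R(C)} .$$
*If also $m\ge d^{1.01}$, both statements hold without symmetry.*

**Proof:** Theorem 5 and Proposition 9 give $L(C)=O(d/r(d,m))$. When $m\ge\max\{2d,d^{1.01}\}$, we have $\ln(11m)=O(\ln(m/d))$, so Theorem 4 can replace Theorem 5. Theorem 3(a) gives $L(C)\ge d/R(C)$. Applied to the set exhibited above, it also bounds the supremum from below. $\square$

Dilating any one of these near-minimal sets gives the whole tradeoff.

**Theorem 12.** *Let $d\ge2$, $m\ge2d$ and $\sqrt d\le n\le d/\epsilon$. Consider quantizers that are $\epsilon$-DP for $n$ records and have at most $m$ outputs, all of norm at most $R$. The infimum of $R^2$ is*
$$\Theta\Big(\max\Big\{\frac{d^2}{n^2\epsilon^2},\ \frac d{\ln(m/d)}\Big\}\Big).$$

**Proof:** The first lower bound is Theorem 3(b). For the second, let $C$ be the output set. By unbiasedness, $2(C\cup-C)$ is admissible. Theorems 3(a) and 5, applied to it, give
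$$d/(2R)\le68\sqrt{d\ln(60m/d)}.$$

For the upper bound, write $r=r(d,m)$. Take any symmetric admissible set of at most $m$ points with radius $O(r)$. By Theorem 11 it supports an $L$-private quantizer $Q$ with $L=O(d/r)$. For $\lambda\ge1$, the quantizer $v\mapsto\lambda Q(v/\lambda)$ is $(L/\lambda)$-private. With $\lambda=\max\{1,2L/(n\epsilon)\}$, it is $\epsilon$-DP for $n$ records and has radius $O(\max\{r,d/(n\epsilon)\})$. Since $d/(n\epsilon)\ge1$, this is the stated bound. $\square$

In particular, $\log_2d+O(1+(n\epsilon)^2/d)$ bits suffice to match, up to a constant factor, the best quantizer with unlimited communication.

*Remark 3.* As in [1], a quantizer here sees only the worker's averaged gradient, and the guarantees are per iteration. Our lower bounds do not cover mechanisms that inspect individual records.

## 7 Conclusion

The freedom in choosing convex coefficients is enough to make every admissible point set private. For symmetric sets, and for all sets with at least $\max\{2d,d^{1.01}\}$ points, we determined the worst-case guarantee up to constants. On sets with optimal variance, it matches the lower bound for quantizers with unlimited communication.

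For asymmetric sets with close to $2d$ points, a factor of at most $O(\sqrt{\ln d})$ remains between our bounds. Symmetry is essential in the proof of Theorem 5 only for the bound $s_c<2$ in Lemma 6. We do not know whether the theorem holds without it.
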